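\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\Min}{\ensuremath{\mathsf{Min}}}
\newcommand{\Max}{\ensuremath{\mathsf{Max}}}
\newcommand{\Val}{\mathsf{Val}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\num}{\mathsf{num}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\title{The Convergence Rate and the Value Functions\\ of Time-Bounded Weighted Timed Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vialard and Ouaknine recently showed that the value function of a time-bounded weighted timed game is Lipschitz on regions, and that value iteration converges to it. We find the optimal rate and prove a converse.

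In every time-bounded game, $k$ iterations approximate a finite value within $O(1/k)$. The constant depends on the game, and the order cannot be improved. Conversely, suppose that a game has bounded delays, that its value function on the unit cube is Lipschitz on regions, and that its error is $O(1/k^\beta)$ for some $\beta>1$. Then some time-bounded game has exactly the same value function.

The converse follows from a characterisation. For each rational $\alpha\in[0,1)$, the finite value functions of time-bounded games that reach precision $\epsilon$ in $\tilde O(\epsilon^{-\alpha})$ iterations are exactly the functions that are Lipschitz on regions and can be approximated by uniform circuits of size $\mathrm{poly}(1/\epsilon)$ and depth $\tilde O(\epsilon^{-\alpha})$. For example, $\pi$, $\sin x$ and $x_1x_2$ are all realised exactly by time-bounded games.
\end{abstract}

\section{Introduction}

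A weighted timed game is played by \Min{} and \Max{} on a timed automaton~\cite{AD}. Transitions carry weights and locations carry rates. \Min{} wants to reach a goal as cheaply as possible, and \Max{} opposes her. These games are the standard model for optimal real-time control.

Their values are hard to compute. Comparing the value with a threshold is decidable for one clock~\cite{MPR}. It is undecidable for three clocks~\cite{BJM}, and even for two clocks under a time bound~\cite{GOVW}. In general the value cannot be approximated either~\cite{GO}. Approximation is possible for almost-divergent games~\cite{BJM,BMR} and, by recent work of Vialard and Ouaknine~\cite{VO}, for time-bounded games.

The result of~\cite{VO} has two parts. The value function of a time-bounded game is Lipschitz on regions, and value iteration converges to it at an explicit speed. For a fixed game, the bound on the number of iterations is of order $(1/\epsilon)^{2^n-1}$, where $n$ is the number of locations of an exponentially larger game. This raises two questions. What is the true speed? And do Lipschitz continuity and fast convergence account for everything that a time bound imposes on the value?

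We first show that $O(1/\epsilon)$ iterations approximate any finite value of a fixed time-bounded game, whatever the number of clocks and the signs of the weights (Theorem~\ref{thm:rate}). Thus \Min{} has an $\epsilon$-optimal strategy that finishes in $O(1/\epsilon)$ moves. A small example shows that this is optimal.

We then show that iterations measure \emph{parallel time} (Theorem~\ref{thm:char}). Let $f:[0,1)^m\to\R$ and let $\alpha\in[0,1)$ be rational. Then $f$ is the value function of a time-bounded game needing $\tilde O(\epsilon^{-\alpha})$ iterations if and only if $f$ is Lipschitz on regions and can be approximated with work $\mathrm{poly}(1/\epsilon)$ in parallel time $\tilde O(\epsilon^{-\alpha})$. Here $\tilde O$ hides powers of $\log(1/\epsilon)$. The realisation is exact: a single finite game with integer data, using additional clocks, has value $f(x)$ at every real point $x$.

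Together these theorems answer the second question up to an arbitrarily small change of exponent. A time bound gives error $O(1/k)$. For a game with bounded delays and a regionwise Lipschitz value function, error $O(1/k^{\beta})$ with $\beta>1$ gives a time bound, after a change of game. The two known approximable classes also turn out to be comparable: every finite value function of a time-bounded game is that of an almost-divergent game.

We know of no earlier characterisation of the value functions of time-bounded games, but several ingredients are borrowed. Theorem~\ref{thm:rate} uses the breakpoint bound of Hansen, Ibsen-Jensen and Miltersen for one-clock games~\cite{HIM}, refined regions as in~\cite{BJM,BMR}, and the device of storing transition weights in locations from~\cite{VO}. Storing numbers in clocks and charging for errors is the method of the undecidability proofs~\cite{BBR,BJM}, and shrinking the delays to fit a time bound appears in~\cite{BGK,GOVW}. Those reductions only need to put the value on one side of a threshold, whereas we must prescribe it exactly. For this we use alternation~\cite{CKS,Ruzzo}, in the manner of refereed games~\cite{FK}. Theorem~\ref{thm:char} is similar in spirit to the description of polynomial time by differential equations~\cite{BGP}.

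\paragraph*{Structure of the article.}
Section~\ref{sec:def} fixes notation. Section~\ref{sec:rate} establishes the rate. Section~\ref{sec:char} gives the characterisation and its consequences. The longer proofs are outlined in the text and given in full in the appendices.

\section{Definitions}\label{sec:def}

\subsection{Weighted timed games}

A \textbf{weighted timed game} $\G$, or simply a game, has $d\ge1$ clocks and a finite set $L$ of locations. Each location belongs to \Min{} or to \Max, and some locations are goals. There are finitely many transitions, none of which leaves a goal. Each transition has a set of clocks to reset and a guard, which is a conjunction of constraints $u\bowtie a$ with $u$ a clock, $a\in\mathbb N$ and ${\bowtie}\in\{<,\le,=,\ge,>\}$. A function $w$ assigns integers to transitions and to non-goal locations. We let $W\ge1$ bound $|w|$.

A configuration is a location $\ell$ with a valuation of the clocks. In a \textbf{move}, the owner of $\ell$ chooses a delay $\delta\ge0$ and a transition $t$ from $\ell$ whose guard holds after that delay. The resets are then applied. The move has weight $\delta w(\ell)+w(t)$. A run is a sequence of moves, and a play is a maximal run. The weight of a play that reaches a goal is the sum of the weights of its moves. Infinite plays have weight $+\infty$. The \textbf{value} of a configuration is the infimum, over strategies of \Min, of the supremum of the weights of the plays that follow the strategy.

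Each game has an initial location and $m\ge0$ designated \textbf{input clocks}. For $x\in[0,1)^m$, the initial configuration gives these clocks the values $x$ and all other clocks the value $0$. Its value is written $\Val_\G(x)$. The game \textbf{realises} $f:[0,1)^m\to\R$ if $\Val_\G=f$. When $m=0$, this is a single number. We assume that every reachable non-goal configuration has a move.

A game has \textbf{bounded delays} if one constant bounds the delays of all moves from reachable configurations. It is \textbf{time-bounded} if, for some integer $T\ge1$, all runs from initial configurations last at most $T$ time units. In~\cite{VO} the bound is required from the zero valuation in every location. The time-bounded games we construct also meet that requirement.

\subsection{Regions and time warps}

Two points of $[0,1)^m$ lie in the same \textbf{region} if they have the same zero coordinates and their coordinates are ordered in the same way. A function is \textbf{Lipschitz on regions} if its restriction to each region is Lipschitz. Distances are taken in the supremum norm.

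It helps to use absolute time. A \textbf{state} consists of a location, the current date $\tau$, and a reset date $s_u\le\tau$ for each clock $u$. The value of $u$ is $\tau-s_u$. Initially $\tau=0$ and all $s_u$ lie in $(-1,0]$.

A \textbf{warp} is an increasing bijection $\varphi:\R\to\R$ with $\varphi(\tau+1)=\varphi(\tau)+1$. Warps preserve every relation $\tau-s\bowtie a$ with $a\in\Z$. Applying a warp to all dates therefore maps runs to runs, a well-known symmetry of timed automata (see~\cite{BL}).

Fix an integer $N\ge1$. The \textbf{cells} are the points of $\frac1N\Z$ and the open intervals between consecutive such points. An \textbf{$N$-class} is an orbit of states under the warps that fix $\frac1N\Z$ pointwise. By piecewise linear interpolation, a class is determined by its location, the cells of its $d+1$ dates, and the order of their fractional parts. The cell of a class is the cell of its current date. If one state of a class $C$ has a move into a class $C'$, then every state of $C$ has one, with the same transition. The same holds for moves of positive delay.

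\subsection{Value iteration algorithm}

Let $\opt_k$ be the value when plays that do not reach a goal within $k$ moves have weight $+\infty$. Value iteration~\cite{ABM} computes these functions by $\opt_{k+1}=\mathcal F(\opt_k)$. At a non-goal configuration, $\mathcal F(U)$ is the infimum for \Min, or the supremum for \Max, of the weight of a move plus $U$ at its target. At goals, $\mathcal F(U)=U$. We have $\opt_k\ge\opt_{k+1}\ge\Val=\mathcal F(\Val)$.

\begin{definition}
A game realising $f$ has \textbf{iteration exponent} $\alpha$ if there is $k(n)\le2^{\alpha n}n^{O(1)}$ such that $\opt_{k(n)}\le f+2^{-n}$ on $[0,1)^m$ for all large $n$.
\end{definition}

We compare games by the usual simulation argument, as in~\cite{VO}. Infinite quantities are ``within $\eta$'' of each other only if they are equal.

\begin{lemma}[Answering moves]\label{lem:answer}
Let two turn-based games be played side by side. Suppose that each move in either game can be answered by one move in the other, so that the current states always have the same owner and are goals simultaneously. If the resulting finite plays always have weights within $\eta$, then the values are within $\eta$. If this holds for plays of at most $k$ moves, then the two quantities $\opt_k$ are within $\eta$.
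\end{lemma}
\begin{proof}
Take a strategy of \Min{} in one game. In the other game, she plays the answers to the moves it prescribes, and feeds it the answers to the moves of \Max.
\end{proof}

\subsection{Parallel approximation}

\begin{definition}
A function $f:[0,1)^m\to\R$ has \textbf{depth exponent} $\alpha$ if there are Boolean circuits $C_n$ of fan-in two and depth at most $2^{\alpha n}n^{O(1)}$ such that:
\begin{itemize}
\item a deterministic Turing machine outputs $C_n$ from $n$ using working space $O(n)$;
\item given $x\in[0,1)^m$ with coordinates in $2^{-n}\Z$, the circuit $C_n$ outputs an $O(n)$-bit dyadic number within $2^{-n}$ of $f(x)$.
\end{itemize}
\end{definition}

With $\epsilon=2^{-n}$, the circuits have size $\mathrm{poly}(1/\epsilon)$ and depth $\tilde O(\epsilon^{-\alpha})$. Both exponents are upper bounds, and need not be least. By the usual tableau circuit, a function that a Turing machine approximates in time $2^{\alpha n}n^{O(1)}$ has depth exponent~$\alpha$.

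\section{Optimal convergence speed of value iteration}\label{sec:rate}

\begin{theorem}[Rate]\label{thm:rate}
For every time-bounded game $\G$ there is a constant $C$ such that
\[
\Val_\G(x)\le\opt_k(x)\le\Val_\G(x)+C/k
\]
for all $k\ge C$ and all $x$ at which the value is finite.
\end{theorem}

\begin{example}[The order $1/k$ is optimal]
Take clocks $x,y,z$, all initially $0$. In the initial location $p$, \Min{} has one transition, to $q$, with guard $x\le1$ and reset of $z$. In $q$, \Max{} has two transitions, both guarded by $z=0$. The first also requires $x<1$, resets $y$ and returns to $p$. The second has weight $1$ and enters a location of rate $-1$, which is left for the goal when $y=1$. All other weights are $0$.

This game has time bound $2$, and a finite play costs the length of the last wait in $p$. By always waiting $1/j$, \Min{} pays at most $1/j$, so the value is $0$. Now let \Max{} return to $p$ whenever he can and $y<1/k$. Fewer than $k$ such waits cannot bring $x$ to $1$. Hence $\opt_k\ge1/k$.
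\end{example}

To prove Theorem~\ref{thm:rate}, we cut time into cells of length $1/N$. We modify the game at a total cost of $O(1/N)$, so that each cell can be played optimally in a bounded number of moves.

\subsection{Inside one cell}

A \textbf{simple game} is played on a finite directed graph. Terminal positions have a cost in $[0,+\infty]$. Every other position $p$ has an owner, a real rate $r(p)\ge0$ and at least one successor. From $(p,\theta)$ with $\theta\in[0,1]$, the owner chooses a successor $p'$ and $\theta'\in[\theta,1]$. Play moves to $(p',\theta')$ at cost $r(p)(\theta'-\theta)$. At positions marked \textbf{urgent}, $\theta'=\theta$ is compulsory. Infinite plays cost $+\infty$.

We use the following theorem of~\cite{HIM}. \emph{In a simple game with $n$ positions, none of them urgent, the finite value functions are continuous and piecewise affine, with at most $12^n$ breakpoints.} All that matters here is that the bound depends only on $n$.

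\begin{lemma}[Uniform termination]\label{lem:simple}
For every $n$ there is $K(n)$ such that $\opt_{K(n)}=\Val$ in every simple game with at most $n$ positions.
\end{lemma}
\begin{proof}[Proof idea]
We treat the affine pieces from right to left, spending $n$ iterations on each. If some position were left over, \Max{} could trap \Min{} in a set of positions where neither waiting nor leaving is optimal for her. Their value could then be raised. See Appendix~\ref{app:simple}.
\end{proof}

\subsection{Across the cells}

Call a time-bounded game \textbf{plain} if its transitions have weight $0$. In a plain game we also allow each goal location to carry a final weight in $\R\cup\{+\infty\}$.

The \textbf{relaxation} $\G_N$ of a plain game has states $(C,\theta)$, where $C$ is the $N$-class of a reachable state and $\theta$ lies in the closure of the cell of $C$. Initially $\theta=0$. There is a move from $(C,\theta)$ to $(C',\theta')$ if $\theta'\ge\theta$ and $C$ has a move into $C'$, of positive delay when $\theta'>\theta$. Its weight is $w(C)(\theta'-\theta)$. Rates, owners and final weights are those of the locations. In short, $C$ decides which moves are legal and $\theta$ decides what they cost.

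\begin{lemma}[Cost of relaxing]\label{lem:relax}
The values of a plain game $\G$ and of $\G_N$ at corresponding initial states are within $10dTW/N$. The same holds for every $\opt_k$.
\end{lemma}
\begin{proof}[Proof idea]
The real date can follow $\theta$ as closely as we wish, except in a cell where some clock is due to cross an integer. A play meets at most $dT$ such cells, however many moves it has. See Appendix~\ref{app:relax}.
\end{proof}

\begin{lemma}[Termination after relaxing]\label{lem:stop}
For every plain game there is $K$, independent of $N$, such that $\opt_{(2TN+1)K}=\Val$ in $\G_N$.
\end{lemma}
\begin{proof}[Proof idea]
The number of classes grows with $N$. However, only a bounded number can be reached from a given class without leaving its cell. They form a simple game, to which Lemma~\ref{lem:simple} applies. See Appendix~\ref{app:stop}.
\end{proof}

For a plain game, these two lemmas give
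\begin{equation}\label{eq:plain}
\opt_{(2TN+1)K}(x)\le\Val_\G(x)+20dTW/N\qquad\text{for all $N\ge1$ and all $x$.}
\end{equation}
This is Theorem~\ref{thm:rate} for plain games. Appendix~\ref{app:weights} reduces the general case to it.

\section{Characterising the value functions}\label{sec:char}

\begin{theorem}[Iterations are parallel time]\label{thm:char}
Let $\alpha\in[0,1)$ be rational and let $f:[0,1)^m\to\R$. The following are equivalent.
\begin{enumerate}
\item[(i)] A time-bounded game with iteration exponent $\alpha$ realises $f$.
\item[(ii)] The function $f$ is Lipschitz on regions, and a game with bounded delays and iteration exponent $\alpha$ realises it.
\item[(iii)] The function $f$ is Lipschitz on regions and has depth exponent $\alpha$.
\end{enumerate}
Moreover, every function realised by a time-bounded game satisfies all three conditions with $\alpha=1$.
\end{theorem}

Lemma~\ref{lem:lip} gives (i)$\Rightarrow$(ii) and Lemma~\ref{lem:circuit} gives (ii)$\Rightarrow$(iii). Neither needs $\alpha<1$, so together with Theorem~\ref{thm:rate} they also give the last sentence. Proposition~\ref{prop:realise} gives (iii)$\Rightarrow$(i).

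\subsection{From games to circuits}

The first lemma is due to Vialard and Ouaknine. We give a short proof under our conventions.

\begin{lemma}[\cite{VO}]\label{lem:lip}
A function realised by a time-bounded game is Lipschitz on regions.
\end{lemma}
\begin{proof}
Let $x,x'$ lie in one region, at distance $\delta$. Let $\varphi$ be the warp obtained by linear interpolation from $\varphi(0)=0$ and $\varphi(-x_i)=-x'_i$. It has at most $m+1$ pieces per period and changes the length of each by at most $2\delta$. It maps the plays from $x$ bijectively to those from $x'$, and changes the weight of a finite play by at most $W\int_0^T|\varphi'-1|\le2(m+1)TW\delta$. Apply Lemma~\ref{lem:answer}.
\end{proof}

\begin{lemma}\label{lem:circuit}
Let $\alpha\ge0$ be rational. If a game with bounded delays and iteration exponent $\alpha$ realises $f$, then $f$ has depth exponent $\alpha$.
\end{lemma}
\begin{proof}
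For a large enough integer $c$, the number $k=c(n+1)^c2^{\lceil\alpha n\rceil}$ satisfies $\opt_k\le f+2^{-n-1}$ for all $n$. Let $N$ be the least power of two above $2^{n+1}kW$. Compute weights after rounding all dates down to $\frac1N\Z$. The weight of a play of at most $k$ moves then changes by at most $2^{-n-1}$. The rounded weight of a move depends only on its transition and the classes of its endpoints. By Lemma~\ref{lem:answer}, it suffices to compute $\opt_k$ on the graph of $N$-classes with these weights.

Dates are $O(k)$ during $k$ moves, so only $2^{O(n)}$ classes matter. Each iteration takes, for every class, a minimum or maximum of $2^{O(n)}$ sums of two numbers, which have $O(n)$ bits or are $+\infty$. This has depth $n^{O(1)}$, as does the final selection of the class of $x$.

The graph, and hence the circuit, can be written down in space $O(n)$. Indeed, each class contains a state whose dates are multiples of $1/((d+2)N)$. From that state, it suffices to try target dates that are multiples of $1/(2(d+2)N)$.
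\end{proof}

\subsection{From circuits to games}

We describe our games in a small language. A \textbf{program} has finitely many control points and finitely many registers with values in $[0,1]$. Read-only registers hold $x_1,\dots,x_m$, and the other registers start at $0$. There are three kinds of instruction:
\begin{itemize}
\item a specified player \textbf{picks} a new value in $[0,1]$ for a specified register;
\item a specified player chooses the next control point from a finite list;
\item \textbf{pay} $\phi$ ends the play with weight $\phi$, an affine function of the registers with integer coefficients.
\end{itemize}
Infinite plays have weight $+\infty$. A program also has a \textbf{budget}, which is a positive integer or $\infty$. The sum of all the numbers picked during a play may not exceed the budget.

\begin{lemma}[Compiling programs]\label{lem:compile}
Let a program be given for each region of $[0,1)^m$, all with the same budget. There is a game that, from $x$, simulates the program for the region of $x$ with a bounded number of moves per instruction. Its clocks are bounded, and all locations and transitions on cycles have weight $0$. If the budget is finite, the game is time-bounded. Its weights can be made non-negative at the price of adding one integer to the weight of every finite play.
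\end{lemma}

The proof is in Appendix~\ref{app:compile}. With a finite budget, picking a number $r$ takes $r$ time units.

\begin{proposition}[Exact realisation]\label{prop:realise}
Let $f$ be Lipschitz on regions, with depth exponent $\alpha\ge0$. Then $f$ is realised by a game with iteration exponent $\alpha$, bounded clocks, and weight $0$ on all cycles. If $\alpha<1$, the game can be chosen time-bounded. For some integer $a$, the function $f+a$ is realised by such a game with non-negative weights.
\end{proposition}
\begin{proof}[Proof idea]
\Min{} offers to pay $c$. \Max{} may object: he picks a tolerance $\eta$ and tries to prove that $f(x)$ exceeds $c$ by a fixed multiple of $\eta$. If he succeeds, \Min{} pays $c+K\eta$ for a large constant $K$. When $c<f(x)$, he can take $\eta$ proportional to the shortfall and recover all of it. When $c=f(x)$, every objection fails. The value is therefore exactly $f(x)$.

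The proof of \Max{} is a run of an alternating machine that evaluates the circuit. Each configuration is spread over several registers holding very small numbers, so that the whole run fits a finite budget. \Min{} may stop and audit any one step. An audit reads digits from registers. It takes bounded time and has total error $O(\eta)$, however many digits it reads. See Appendices~\ref{app:audit} and~\ref{app:realise}.
\end{proof}

\subsection{Consequences}

Taking a rational $\alpha\in[1/\beta,1)$ in Theorem~\ref{thm:char} gives the converse to Theorem~\ref{thm:rate}.

\begin{corollary}[Fast convergence gives a time bound]
Let a game with bounded delays realise a function $f$ that is Lipschitz on regions. If $\sup_x(\opt_k(x)-f(x))=O(k^{-\beta})$ for some $\beta>1$, then a time-bounded game realises $f$.
\end{corollary}

Since sequential time bounds depth, we also obtain the following.

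\begin{corollary}\label{cor:seq}
If $f$ is Lipschitz on regions and a Turing machine approximates it within $\epsilon$ in time $O(\epsilon^{-\alpha})$ for some $\alpha<1$, then a time-bounded game realises $f$. This applies to every real algebraic number, to $\pi$, and to the functions $\sin x$, $e^x$ and $x_1x_2$.
\end{corollary}

A game with bounded clocks is \textbf{almost-divergent}~\cite{BMR} if, in each strongly connected component of its region graph, the runs along cycles have weights all in $\{0\}\cup[1,\infty)$ or all in $(-\infty,-1]\cup\{0\}$. As classes of games, the almost-divergent and the time-bounded ones are incomparable. As classes of functions, they are nested.

\begin{corollary}
Every function realised by a time-bounded game is realised by an almost-divergent game. The converse fails unless every language decidable in time $2^{O(n)}$ has, for each $\delta>0$, uniform circuits of size $2^{O(n)}$ and depth $O(2^{\delta n})$.
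\end{corollary}
\begin{proof}
For the first claim, combine the last sentence of Theorem~\ref{thm:char} with Proposition~\ref{prop:realise} for $\alpha=1$.

For the second, let $A\subseteq\{0,1\}^*$ be decidable in time $2^{O(n)}$, and fix $m>3/\delta$. Given a word $v$, put $j(v)=\lceil(|v|+1)/m\rceil$. Pad $v$ to a word $v10\cdots0$ made of $m$ blocks $v_1,\dots,v_m$ of length $j(v)$. Let $P_v\in[0,1)^m$ have coordinates $4^{-j(v)}(1+0.v_i)$, where $0.v_i$ is read in binary. For $v\ne v'$, the distance between $P_v$ and $P_{v'}$ is at least $8^{-\min(j(v),j(v'))}$. Define
\[
f(x)=\max\Bigl(0,\ \sup_{v\in A}\bigl(8^{-j(v)}-\|x-P_v\|\bigr)\Bigr).
\]
This function is $1$-Lipschitz. Only words with $j(v)\le n/3$ matter at precision $2^{-n}$, so $f$ can be approximated in time $2^{O(n)}$. By Proposition~\ref{prop:realise}, an almost-divergent game realises it.

If a time-bounded game does too, then $f$ has depth exponent $1$. Now $f(P_v)$ equals $8^{-j(v)}$ for $v\in A$ and $0$ otherwise. The circuit of index $3j(v)+2$ thus decides membership of $v$, in depth $2^{3|v|/m}|v|^{O(1)}$.
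\end{proof}

\section*{Conclusion}

The worst-case error of value iteration at the finite values of a time-bounded game is of order $1/k$. At every rational exponent below $1$, the value functions are exactly the regionwise Lipschitz functions of the corresponding parallel complexity.

One case of the characterisation remains open. Depth exponent $1$ is necessary for a time-bounded realisation, but we have not shown that it is sufficient. Our construction uses more clocks as $\alpha$ approaches $1$. It would also be interesting to know which numbers are values of two-clock games.

\appendix

\section{Proofs of Section~\ref{sec:rate}}

\subsection{Proof of Lemma~\ref{lem:simple}}\label{app:simple}

Delete the positions from which \Min{} cannot force a terminal of finite cost. There, the value and all iterates are $+\infty$, and the deletion changes nothing elsewhere. Now $\Val$ is finite, and so is $\opt_k$ for $k\ge n$. We use the following fact.
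\begin{quote}
$(\ast)$ If $U$ is bounded, agrees with the terminal costs, and satisfies $U\le\mathcal F(U)$, then $U\le\Val$.
\end{quote}
Indeed, for any $\xi>0$, \Max{} can ensure that the cost so far plus $U$ drops by at most $\xi2^{-i}$ at the $i$-th move, and infinite plays cost $+\infty$. In particular, iterates that have become stationary equal the value.

\paragraph*{Removing urgency.}
Let $\bar r$ be the largest rate. By induction, each $\opt_k(p,\cdot)$ is identically $+\infty$, or is non-increasing and $\bar r$-Lipschitz. To see this, note that if $g$ has the latter two properties, then for each $\delta\ge0$ so does
\[
\theta\longmapsto r(p)\bigl(\min(\theta+\delta,1)-\theta\bigr)+g\bigl(\min(\theta+\delta,1)\bigr),
\]
and that infima and suprema preserve them. Against such functions, \Min{} gains nothing by waiting at rate $\bar r$, and \Max{} gains nothing by waiting at rate $0$. Giving these rates to the urgent positions and allowing waits there leaves all iterates unchanged. By $(\ast)$, we may therefore assume that no position is urgent.

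\paragraph*{One piece at a time.}
Cut $[0,1]$ at the breakpoints of the value functions and at the isolated points where two of them meet. By~\cite{HIM}, the number of resulting open intervals is bounded in terms of $n$. On each interval, all value functions are affine, and any two are identical or strictly ordered.

At $\theta=1$ no time can pass. \Min{} can force a terminal of cost at most the value within $n$ moves, so $\opt_n=\Val$ there. Now let $J=(a,b)$ be one of the intervals, and suppose that $\opt_k=\Val$ on $[b,1]$ for some $k\ge n$. We show that $\opt_{k+n}=\Val$ on $J$. By continuity this extends to $a$, and the lemma follows by induction from right to left.

At a position $p$ of \Min, both $r(p)\theta+\Val(p,\theta)$ and $r(p)\theta+\opt_k(p,\theta)$ are non-decreasing in $\theta$. Let $A_0$ consist of the terminals and of the positions of \Min{} where the first function is constant on $J$. At such a position, for $\theta\in J$,
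\[
\opt_k(p,\theta)\le r(p)(b-\theta)+\Val(p,b)=\Val(p,\theta).
\]
Obtain $A_{i+1}$ from $A_i$ by adding
\begin{itemize}
\item the positions of \Max{} whose successors all lie in $A_i$, and
\item the positions of \Min{} that have a successor in $A_i$ with the same value function on $J$.
\end{itemize}
By induction, $\opt_{k+i}=\Val$ on $A_i\times J$. The sequence stabilises at $A=A_n$. It remains to show that $A$ contains every position.

Suppose not. Let $Y$ consist of the positions outside $A$ whose value function on $J$ is least among the positions outside $A$.

A position of \Max{} in $Y$ has a successor outside $A$. The value of this successor is no larger, so it lies in $Y$. At a position $p$ of \Min{} in $Y$, every successor has value at least that of $p$ on $[0,1]$. Each successor either lies in $Y$ or has strictly larger value on $J$. Moreover, $r(p)\theta+\Val(p,\theta)$ has positive slope on $J$, because $p\notin A_0$.

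Let $g\ge0$ be a non-zero Lipschitz function with compact support in $J$. Put $U=\Val+\xi g$ on $Y$ and $U=\Val$ elsewhere, with $\xi>0$ small. At a position $p$ of \Min{} in $Y$, the function $r(p)\theta+U(p,\theta)$ is still non-decreasing, and $U(p',\cdot)\ge U(p,\cdot)$ for every successor $p'$. Hence $\mathcal F(U)\ge U$ at $p$. The same inequality holds at positions of \Max{} in $Y$, since he can stay in $Y$ without waiting. Outside $Y$ it follows from $\mathcal F(U)\ge\mathcal F(\Val)=\Val$. By $(\ast)$ we get $U\le\Val$, a contradiction.\qed

\subsection{Proof of Lemma~\ref{lem:relax}}\label{app:relax}

\paragraph*{Critical cells.}
A move \emph{lands} in the cell containing its target date. An open cell $I$ is \emph{critical} for a run if some move lands in $I$ and, just before the first such move, some reset date $s_u$ lies in $I+\Z$.

A run has at most $dT$ critical cells. Suppose that one clock makes both $I$ and a later cell $I'$ critical, with reset dates $s$ and $s'$. Then $s'\in I'-j$ for some integer $j\ge1$. If $s'=s$, the two cells differ by an integer. Otherwise, the clock was reset at or after the first landing in $I$, so $I'-j$ is $I$ or a later cell. In both cases $\inf I'\ge\inf I+1$. Each clock thus accounts for at most $T$ critical cells.

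Next, consider a move of positive delay from date $\tau$ that lands in a non-critical open cell $I$. Put $I_\tau=(\max(\tau,\inf I),\sup I)$. Before the move, no reset date lies in $I_\tau+\Z$. A warp supported on that set therefore fixes all these reset dates and all of $\frac1N\Z$. It follows that the target date can be changed to \emph{any} point of $I_\tau$ without affecting the guard or the target class.

\paragraph*{The answers.}
We play $\G$ and $\G_N$ side by side so that they pass through the same classes. Let $\tau$ and $\theta$ be their dates before move $i\ge0$, and put $\xi_i=2^{-i-1}/N$.

A move of $\G$ to date $\tau'$ is answered by $\theta'=\theta$ if $\tau'=\tau$, and by $\theta'=\max(\theta,\tau')$ otherwise. This is legal: if $\tau<\tau'<\theta$, then $\tau'$ lies in the same cell as $\tau$.

A move of $\G_N$ to $(C',\theta')$ is answered as follows. If only moves of delay $0$ lead into $C'$, then $\theta'=\theta$, and we take one of them. Otherwise we take a move of positive delay into $C'$. If it lands in a non-critical open cell $I$, we choose its target date within $\xi_i$ of $\max(\tau,\theta')$. This is possible because that point lies in the closure of $I_\tau$.

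\paragraph*{The error.}
Let $D_i=\tau-\theta$ before move $i$. Then $D_0=0$ and $|D_i|\le1/N$. The weights of the two plays differ by at most $W\sum_i|D_{i+1}-D_i|$.

If move $i$ does not land in a critical cell, our rules put $D_{i+1}$ within $\xi_i$ of a point between $0$ and $D_i$. Hence
\[
|D_{i+1}-D_i|\le|D_i|-|D_{i+1}|+2\xi_i.
\]
For the other moves, this inequality holds with $|D_{i+1}-D_i|$ in place of $\xi_i$. The first landing in a critical cell changes $D$ by at most $2/N$. All later landings in that cell together contribute at most $2/N$, because both dates are non-decreasing and stay in its closure. Summing and telescoping gives
\[
\sum_i|D_{i+1}-D_i|\le\frac2N+2\cdot dT\cdot\frac4N\le\frac{10dT}N.
\]
Lemma~\ref{lem:answer} concludes.\qed

\subsection{Proof of Lemma~\ref{lem:stop}}\label{app:stop}

There are $2TN+1$ cells in $[0,T]$, and we treat them from right to left. Fix a cell with closure $[a,b]$, and suppose that $\opt_k=\Val$ at all states in later cells. We show that $\opt_{k+K}=\Val$ in this cell.

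Fix a class in the cell, and let $\mathcal C$ be the set of classes reachable from it without leaving the cell. Each reset date either keeps its original cell or moves to the current one. Therefore $|\mathcal C|\le|L|\,2^d(d+1)^{d+1}$.

Suppose that $C\in\mathcal C$ has moves to later cells. These moves have $\theta'\ge b$, and are available from $(C,\theta)$ for every $\theta\in[a,b]$. Among them, the owner's optimum of weight plus target value thus has the form $w(C)(b-\theta)+\kappa(C)$. Here $\kappa(C)>-\infty$, since the weights of plays in a plain game are bounded below. For a goal class, put $w(C)=0$ and let $\kappa(C)$ be its final weight. Choose a real number $\kappa_0$ with $\kappa(C)+\kappa_0\ge0$ whenever $\kappa(C)$ is defined.

Parametrise $[a,b]$ by $[0,1]$, and put $r_C=(w(C)+W)(b-a)\ge0$. Build a simple game with an urgent position for each $C\in\mathcal C$, owned by the owner of $C$. Its successors are:
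\begin{itemize}
\item each $C'\in\mathcal C$ into which $C$ has a move;
\item for each $C'\in\mathcal C$ into which $C$ has a move of positive delay, a new position with the owner of $C$, rate $r_C$, and sole successor $C'$;
\item if $\kappa(C)$ is defined, a new position of \Max{} with rate $r_C$, whose sole successor is a terminal of cost $\kappa(C)+\kappa_0$.
\end{itemize}
At a position of the last kind, it is optimal for \Max{} to wait until the end. So this simple game is $\G_N$, stopped at a goal or on leaving the cell, with the value of the state reached as final payment. All costs from date $\theta$ are shifted by the same amount $W(b-\theta)+\kappa_0$. Each move of $\G_N$ takes at least one move of the simple game.

The number of positions is bounded independently of $N$. By Lemma~\ref{lem:simple}, there is a constant $K$ such that \Min{} can come arbitrarily close to the value of the stopped game in $K$ moves. She then needs at most $k$ further moves.\qed

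\subsection{Proof of Theorem~\ref{thm:rate}}\label{app:weights}

It suffices to treat one region of inputs at a time. Record in each location the clock region~\cite{AD} of the current valuation, as in the usual region construction. This changes neither runs nor weights.

Compare $\G$ with the finite game on its locations that keeps only the transition weights. Moves can be answered in both directions, and weights differ by at most $TW$. So whether a reachable configuration has value $+\infty$, $-\infty$ or a finite value depends only on its location. Furthermore, there is an integer $Z$ for which the following hold at reachable configurations.
\begin{enumerate}
\item[(a)] All finite values lie in $[-Z,Z]$.
\item[(b)] If the value is not $+\infty$, \Min{} can force a goal within $Z$ moves.
\item[(c)] If the value is $-\infty$, then for each $y$ she can force a goal with weight at most $-y$, within a number of moves that depends only on $y$.
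\end{enumerate}
For (c), use a suitable strategy of the finite game. All its plays are finite, so their lengths are bounded by K\H{o}nig's lemma.

Assume that the initial value is finite, and put $B=2Z+(Z+T)W+2$. Following~\cite{VO}, define a plain game $\G'$ that stores the sum $j$ of the transition weights in its location instead of charging it. The game $\G'$ stops as soon as one of the following cases applies, and the first applicable case sets the final weight:
\begin{enumerate}
\item the location is a goal of $\G$: final weight $j$;
\item the location has value $+\infty$: final weight $+\infty$;
\item the location has value $-\infty$, or $j<-B$: final weight $-B$;
\item $j>B$: final weight $+\infty$.
\end{enumerate}

First, $\Val_{\G'}(x)\le\Val_\G(x)$. Take a strategy that guarantees at most $\Val_\G(x)+\xi$ in $\G$, with $0<\xi\le1$. It cannot meet case~2. Nor can it meet case~4, where the weight so far plus the remaining value exceeds $B-TW-Z>Z+1$. In case~1 the two games charge the same weight. In case~3 the weight in $\G'$ is at most $TW-B\le-Z\le\Val_\G(x)$.

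Second, take a strategy in $\G'$ that guarantees a finite bound within $k$ moves, and follow it in $\G$. It stops in case~1 or case~3. In case~3, \Min{} can finish with total weight at most $-Z$ in a bounded number $k_0$ of further moves. If the value is $-\infty$, she uses (c), since the weight so far is at most $B+W+TW$. If $j<-B$, she uses (b), and pays at most $-B+ZW+TW\le-Z$. Therefore
\[
\opt^{\G}_{k+k_0}(x)\le\max\bigl(\opt^{\G'}_k(x),-Z\bigr).
\]
By~\eqref{eq:plain} for $\G'$, the right-hand side is at most $\Val_\G(x)+O(1/k)$, uniformly in $x$.\qed

\section{Proofs of Section~\ref{sec:char}}

\subsection{Proof of Lemma~\ref{lem:compile}}\label{app:compile}

An auxiliary clock $z$ is $0$ at the start of each instruction. Choices of control point are transitions guarded by $z=0$. All weights are $0$ except in the payment modules.

\paragraph*{Finding the region.}
Let $Y$ be a set of clocks with values below an integer $\lambda$, and let $z=0$. A \emph{rotation of length $\lambda$} is a location with one transition for each non-empty $Y'\subseteq Y\cup\{z\}$. Its guard says that the clocks of $Y'$ equal $\lambda$ and that the other clocks of $Y\cup\{z\}$ are below $\lambda$. It resets $Y'$, and it is a self-loop unless $z\in Y'$. There is only one run through a rotation. It lasts $\lambda$ time units and restores the values of $Y$.

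The game starts with a rotation of length $1$ on the input clocks. It records in its location the order of the resets, which determines the region of $x$. On leaving, it resets all non-input clocks and starts the corresponding program.

\paragraph*{Picks, with a finite budget.}
A register $r$ is the difference $a_r-b_r$ of two clocks. For an input register, $a_r$ is the input clock. A further clock $t$ is never reset during the program. To pick $r$, take an immediate transition that resets $a_r$ and enters a location of the picking player. That player leaves by resetting $b_r$ and $z$, under the guard that $z\le1$ and that $t$ is at most the budget. The delay becomes the value of $r$, and delay $0$ is always allowed.

\paragraph*{Picks, with an infinite budget.}
A register is now the value of one clock at the start of an instruction. To pick $r$, use two copies of a rotation of length $2$ on the other register clocks, both owned by the picking player. Delete the exits of the first copy. Add a transition from the first copy to the second that resets the clock of $r$. Its guard requires $1\le z\le2$ and that the other register clocks be at most $2$. This lets the player give $r$ any value in $[0,1]$, restores the other registers, and creates no deadlock.

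\paragraph*{Payments.}
In both cases a payment has the form $c_0+\sum_uc_u\nu(u)$, where $\nu$ is the current valuation and the coefficients are integers. Here $u$ ranges over the register clocks and $z$, with $c_z=0$. Fix an integer $\Lambda$ larger than all possible $\nu(u)$.

For each set $Y$ of these clocks, create a location $p_Y$ of rate $-\sum_{u\in Y}c_u$. For $u\in Y$, add a transition from $p_Y$ to $p_{Y\setminus\{u\}}$, without resets, requiring $u=\Lambda$ and $u'\le\Lambda$ for all $u'\in Y$. The location $p_\emptyset$ is a goal. The module is entered immediately at the full set, by a transition of weight $c_0+\Lambda\sum_uc_u$. Clock $u$ remains in $Y$ for $\Lambda-\nu(u)$ time units, so the total weight is the required payment.

The modules are acyclic, and all clocks are bounded. With a finite budget, the total time is at most the budget plus $\Lambda+1$. Finally, each finite play passes through one module, which lasts exactly $\Lambda$ because $\nu(z)=0$. Adding one large integer to all module rates and entry weights makes them non-negative, and shifts the weights of all finite plays by the same integer.\qed

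\subsection{Auditing the digits of registers}\label{app:audit}

Our programs have two distinguished registers $c$ and $\eta$, each picked once, and a positive integer constant $K$. We use four abbreviations.
\begin{itemize}
\item \emph{Check $\phi$}: \Min{} chooses between continuing and ``pay $c+K\phi$''. We call $\phi$ the \emph{margin}.
\item \emph{Check $a\approx b$}: check $\eta+a-b$, then check $\eta-a+b$.
\item \Max{} \emph{concedes}: pay $c$.
\item \Max{} \emph{succeeds}: pay $c+K\eta$.
\end{itemize}
\Min{} is \emph{vigilant} if she stops at a check exactly when its margin is at most $0$. She then pays at most $c$. If she passes a check $a\approx b$, then $|a-b|<\eta$. In this subsection we assume $0<9\eta<1$.

For a word $p=p_1\cdots p_j$ over $\{0,1,2,3\}$, let $\num(p)=\sum_ip_i4^{-i}$. Its \emph{content} is the word obtained by deleting its zeros. A register $r$ \emph{stores} $p$ if
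\[
|r-\num(p)|<4\eta\qquad\text{and}\qquad8\eta<4^{-|p|}.
\]
Suppose that $r$ stores both $p$ and $p'$, and let $j$ be the larger length. Then $\num(p)$ and $\num(p')$ are multiples of $4^{-j}$ that differ by less than $8\eta<4^{-j}$. So they are equal, and the words differ only by trailing zeros. Hence \emph{all words stored by a register have the same content}. This is what prevents errors from building up over a long computation.

A relation on tuples of words is \emph{rational} if it is accepted by a nondeterministic finite automaton in which each transition reads the next digit of one of the words.

\begin{lemma}[Audits]\label{lem:audit}
Let $\mathcal R$ be a rational relation of arity $q$, and let $r_1,\dots,r_q$ be registers. There is a final program fragment $\mathsf{Audit}(\mathcal R;r_1,\dots,r_q)$ with the following properties.
\begin{enumerate}
\item Suppose that the registers store no tuple of $\mathcal R$. Then a vigilant \Min{} pays at most $c$, after $O(\log(1/\eta))$ instructions.
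\item Suppose that $r_i=\num(p^i)$ for a tuple $(p^1,\dots,p^q)\in\mathcal R$ with $10\eta\le4^{-|p^i|}$ for all $i$. Then \Max{} can guarantee $c+K\eta$, with picks that sum to at most $3q$.
\end{enumerate}
\end{lemma}
\begin{proof}
\Max{} chooses a run of the automaton, one transition at a time, and may concede instead. For each audited register $r$ we keep three auxiliary values $(\rho,\sigma,\omega)$, initially $(r,1,1)$. When a transition reads a digit $a$ of the word for $r$, \Max{} picks $(\rho',\sigma',\omega')$. We check
\[
2\sigma'\approx\sigma,\qquad4\omega'\approx\omega,\qquad\rho'\approx2\rho-a\sigma',\qquad\text{and the margin }\ \omega'-9\eta.
\]
The new triple then replaces the old one; this needs only two sets of registers, used alternately. In an accepting state, \Max{} may finish. We then check $\rho\approx0$ for each audited register, and he succeeds.

For the first property, consider one register $r$, and suppose that the checks for the digits $p_1\cdots p_j$ have been passed. Write $(\rho_i,\sigma_i,\omega_i)$ for the successive triples. By induction, $|\sigma_i-2^{-i}|<\eta$ and $|\omega_i-4^{-i}|<\eta$. Since $\omega_j>9\eta$, we get $4^{-j}>8\eta$. This bounds the length of the audit. Also $|\rho_i-2\rho_{i-1}+p_i2^{-i}|<4\eta$. Multiplying by $2^{-i}$ and summing gives
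\[
\bigl|2^{-j}\rho_j-r+\num(p_1\cdots p_j)\bigr|\le4\eta(1-2^{-j}).
\]
If the final check is passed, then $|\rho_j|<\eta$, and so $r$ stores $p_1\cdots p_j$. Success would thus exhibit a stored tuple of $\mathcal R$. Every other ending costs at most $c$.

For the second property, \Max{} follows an accepting run. For a register $r=\num(p)$, he picks
\[
\sigma_i=2^{-i},\qquad\omega_i=4^{-i},\qquad\rho_i=2^i\bigl(r-\num(p_1\cdots p_i)\bigr)\in[0,2^{-i}).
\]
All margins are at least $\eta$, and these picks sum to less than $3$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:realise}}\label{app:realise}

Since $f$ is Lipschitz on finitely many bounded sets, $|f|\le U$ for some power of two $U\ge1$. Put $g=(f+2U)/(4U)$, which takes values in $[\frac14,\frac34]$. It suffices to give programs with value $g$, since we can then replace every payment $\phi$ by $4U\phi-2U$. The function $g$ also has depth exponent $\alpha$. Let $g_n$ be the approximation computed by its $n$-th circuit.

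Fix a region $R$ and an integer Lipschitz constant $\lambda\ge1$ for $g$ on $R$. Put
\[
\mu=10m+11,\qquad\Theta=2(\lambda+1)(m+1)+2,\qquad K=80\Theta.
\]

\paragraph*{The machine.}
Let $A$ be the set of tuples $(p^0,\dots,p^m)$ of words of a common length $j\ge1$ such that
\[
\bar y=(\num(p^1),\dots,\num(p^m))\in R\qquad\text{and}\qquad g_{2j}(\bar y)-\num(p^0)\ge\Theta4^{-j}.
\]
This set is decided by a one-tape alternating Turing machine $\mathcal M$. On tuples of words of length at most $j$, every branch of $\mathcal M$ uses space $O(j)$ and halts within $4^{\alpha j}j^{O(1)}$ steps.

This is the standard simulation of uniform circuits~\cite{Ruzzo}. After checking the format of its input, the machine walks from the output gate towards an input gate, and keeps track of negations. At each gate it guesses the gate's type and predecessors, and verifies the guess on a universal side branch. The verification is a deterministic computation in space $O(j)$. It can be done with alternation in space $O(j)$ and time $j^{O(1)}$, by repeatedly guessing the middle configuration~\cite{CKS}. Using a single tape costs another factor $O(j)$.

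We may assume that every non-halting configuration has type $\exists$ or $\forall$ and has two successors, numbered $0$ and $1$. Halting configurations that accept have type $\mathsf{acc}$. Call a configuration \emph{winning} if $\mathcal M$ accepts from it, and \emph{losing} otherwise.

Write a configuration as its tape with the state inserted at the head, and code it over $\{1,2\}$ by blocks of fixed length. On words of length $j\ge1$, the codes have length at most $Sj$, for some integer $S$. If $\alpha<1$, fix $\gamma$ with $\alpha<\gamma<1$. Otherwise put $\gamma=0$. Let $b=\lceil S/(1-\gamma)\rceil$.

A \emph{bank} is a list of $b$ registers. A list of $b$ words \emph{represents} a configuration if the concatenation of their contents is its code. By the uniqueness of contents, the lists stored by a bank represent at most one configuration. The following relations are rational, since they only require skipping zeros, copying blocks and making local changes:
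\begin{itemize}
\item $\mathsf{Init}$: a list represents the initial configuration on $(p^0,\dots,p^m)$;
\item $\mathsf{Type}_\kappa$, for $\kappa\in\{\exists,\forall,\mathsf{acc}\}$: a list represents a configuration of type $\kappa$;
\item $\mathsf{Step}_i$, for $i\in\{0,1\}$: two lists represent a configuration and its $i$-th successor.
\end{itemize}

\paragraph*{The program.}
It uses two banks $B$ and $B'$.
\begin{enumerate}
\item \Min{} picks $c$. \Max{} may concede.
\item \Max{} picks $\eta$. Check $\eta$ and check $1-9\eta$.
\item \Max{} picks $y_0,\dots,y_m$. Check $\mu\eta\pm(y_0-c)$, and check $\mu\eta\pm(y_i-x_i)$ for $1\le i\le m$.
\item \Max{} picks the registers of $B$. \Min{} may call $\mathsf{Audit}(\mathsf{Init};y_0,\dots,y_m,B)$.
\item \Max{} announces $\kappa\in\{\exists,\forall,\mathsf{acc}\}$. \Min{} may call $\mathsf{Audit}(\mathsf{Type}_\kappa;B)$, and must call it if $\kappa=\mathsf{acc}$.
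\item An index $i\in\{0,1\}$ is chosen, by \Max{} if $\kappa=\exists$ and by \Min{} if $\kappa=\forall$. \Max{} picks the registers of $B'$. \Min{} may call $\mathsf{Audit}(\mathsf{Step}_i;B,B')$.
\item Return to step 5 with the roles of $B$ and $B'$ exchanged.
\end{enumerate}
The budget is infinite if $\alpha\ge1$. Otherwise it is a sufficiently large integer, specified below.

\paragraph*{The value is at most $g(x)$.}
\Min{} picks $c=g(x)$ and is vigilant. She calls an optional audit exactly when the registers concerned store no tuple of its relation. By Lemma~\ref{lem:audit}, such an audit costs her at most $c$. So do a concession and a check at which she stops.

Suppose that play passes step 4. Then the $y_i$ store words $p^i$, and $B$ represents the initial configuration on these words. We claim that this configuration is losing. Otherwise $(p^0,\dots,p^m)\in A$, with some common length $j$. Each $\num(p^i)$ differs from $x_i$, or from $c$ when $i=0$, by less than
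\[
(\mu+4)\eta<\tfrac18(10m+15)\,4^{-j}\le2(m+1)\,4^{-j}.
\]
Both $\bar y$ and $x$ lie in $R$, and $c=g(x)$. Therefore
\[
g_{2j}(\bar y)-\num(p^0)\le\bigl(1+2(\lambda+1)(m+1)\bigr)4^{-j}<\Theta4^{-j},
\]
which contradicts membership in $A$.

\Min{} now keeps the represented configuration losing. If \Max{} announces a wrong type, she audits it. The announcement $\mathsf{acc}$ is always wrong, so the compulsory audit also costs at most $c$. At a universal configuration she chooses a losing successor. At an existential one, both successors are losing. If she does not audit step 6, then the uniqueness of contents shows that $B'$ represents the chosen successor. The play thus follows a true branch of $\mathcal M$. All branches halt, so the play ends, with weight at most $c$.

\paragraph*{The value is at least $g(x)$.}
If \Min{} picks $c\ge g(x)$, then \Max{} concedes. Otherwise let $\Delta=g(x)-c\in(0,1)$. Take the least $j$ with $2\Theta4^{-j}\le\Delta$, and put $Q=4^j$. Then $j\ge1$ and $Q>m+1$. \Max{} picks $\eta=1/(10Q)$. By the minimality of $j$,
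\[
K\eta=8\Theta/Q>\Delta.
\]

He picks $y_0=\lfloor Qc\rfloor/Q$, and rounds $x$ as follows. Let $\xi_1<\dots<\xi_h$ be its distinct non-zero coordinates. Replace each $\xi_i$ by $(\lfloor(Q-m)\xi_i\rfloor+i)/Q$, and keep the zero coordinates. This gives a point $y=(y_1,\dots,y_m)$ of $R$, within $m/Q$ of $x$. All margins in steps 2 and 3 are at least $\eta$. Moreover,
\[
g_{2j}(y)-y_0\ge\Delta-(\lambda m+1)/Q\ge\Theta/Q.
\]
So the $j$-digit expansions of $y_0,\dots,y_m$ form a tuple of $A$.

\Max{} simulates $\mathcal M$ faithfully on this tuple and keeps the configuration winning. To write a configuration, he splits its code into $b$ pieces of length at most $\lceil(1-\gamma)j\rceil$. He pads each piece with \emph{leading} zeros to a word $p$ of length $j$, and picks $\num(p)$. Every audit then satisfies the second hypothesis of Lemma~\ref{lem:audit}. Hence every ending has weight at least $c+K\eta>g(x)$.

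It remains to check that, for $\alpha<1$, this strategy respects a fixed budget. Because of the padding, each number written in a bank is below $4^{1-\gamma j}$. Since $\gamma>\alpha$, a branch has at most $C_0\,4^{\gamma j}$ configurations, with $C_0$ independent of $j$. The picks for the banks therefore sum to at most $4bC_0$. Steps 1 to 3 use at most $m+3$, and the single audit uses at most $3(2b+m+1)$. Any integer budget above the sum of these three constants suffices. The strategy of \Min{} works for every budget, so one budget serves all regions.

\paragraph*{The number of moves.}
Fix $n$, and change the strategy of \Min{} in one respect: if \Max{} picks $\eta\le2^{-n}/K$, she stops at the first check. She then pays at most $g(x)+2^{-n}$. For larger $\eta$, all stored words have length at most $n/2+O(1)$. The simulated branch then has at most $2^{\alpha n}n^{O(1)}$ steps, and an audit takes $O(n)$ instructions. So she guarantees $g(x)+2^{-n}$ within $2^{\alpha n}n^{O(1)}$ instructions, uniformly in $x$. Passing from $g$ to $f$ only shifts $n$ by a constant.

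Lemma~\ref{lem:compile} now turns the programs for the different regions into the required game.\qed

\end{document}
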